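# MINIMAX RATES AND ERROR BOUNDS FOR A SMOOTHED MINIMUM DISTANCE ESTIMATE WITH A SIGNED KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed minimum distance method picks a smoothing factor $H$ and a member $g_n$ of a target class so that the kernel estimate $f_{nH}$ and $g_n$ are as close as possible in $L_1$. Cao and Devroye gave conditions for consistency and left the rate of convergence open. We work on the real line, with one explicit bounded kernel that takes both signs. When the target is the class of all log-concave densities, $g_n$ attains the minimax $L_1$ rate $n^{-2/5}$. When it is the class of unimodal densities on $[0,1]$ with a fixed bound, $g_n$ attains the minimax rate $n^{-1/3}$. For every class of unimodal densities that contains the true density, the minimized distance is, with high probability, within a universal constant factor of the error of $f_{nH}$. That error is in turn within a universal constant factor of the best one possible with the same kernel and sample. The underlying comparison between distance and error fails for every nonnegative kernel with a finite moment of positive order.

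**Keywords and phrases.** Density estimation, minimum distance estimate, smoothing factor, minimax rate, log-concavity, unimodality.

**Mathematics Subject Classifications:** Primary 62G07; secondary 62G20.

## 1. Introduction.

A statistician who trusts a shape constraint can use it twice: to tune a kernel estimate, and to correct it. The smoothed minimum distance method of Cao, Cuevas and Fraiman (1995) does both in one minimization. We ask how good the outcome can be.

Let $X_1,\ldots,X_n$ be i.i.d. with density $f$ on $\mathbb R$, and let $\mu_n$ be the empirical measure. Put $f_{nh}=K_h*\mu_n$, where $K_h(x)=K(x/h)/h$. We write $\|\cdot\|$ for the $L_1$ norm. Given a class $\mathcal G$ of densities, $(g_n,H)$ is any measurable choice in $\mathcal G\times(0,\infty)$ with

$$J_n\stackrel{\rm def}{=}\|f_{nH}-g_n\|\le\inf_{g\in\mathcal G,\,h>0}\|f_{nh}-g\|+\frac1n .$$

Cao and Devroye (1996) showed that both estimates are consistent at $f\in\mathcal G$ under two conditions. Condition (i) keeps $K_h*f$ away from $\mathcal G$ unless $h$ is small. Condition (ii) keeps $f_{nh}$ away from $\mathcal G$ when $nh$ is bounded. Their examples include symmetric unimodal and log-concave classes, with a different kernel for each. They asked how the estimates behave as functions of $n$. They also noted that a rate for $g_n$ in large classes is the missing ingredient in their rule for choosing between $g_n$ and a general purpose estimate.

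We answer these questions for the log-concave class and for classes of unimodal densities, with a single kernel.

THE KERNEL. We add to the uniform kernel a sequence of faint, distant second differences. Convolution then produces echoes of $f$ in places where a unimodal density is necessarily small. The echoes change sign, so no density can follow them, and the bias shows up in the criterion.

PROJECTION. For log-concave $f$, the selected $H$ is of order $n^{-5/11}$ and the error of $f_{nH}$ is of order $n^{-3/11}$. Projection onto $\mathcal G$ lowers this to $n^{-2/5}$. No triangle inequality can give such a bound. Even an ideally tuned ordinary kernel estimate has error of order $n^{-1/3}$ at the uniform density (Devroye and Györfi, 1985, chapter 5).

RELATED ESTIMATES. Undersmoothing before projecting goes back to Beran (1977) for parametric classes. Battey and Liu (2013) use it for $L_2$ projection. In both, the smoothing factor is prescribed rather than chosen by the criterion. The rates $n^{-2/5}$ and $n^{-1/3}$ are known to be minimax in $L_1$ for the classes above (Devroye and Lugosi, 2001, chapter 15; Birgé, 1987). Maximum likelihood attains the first (Doss and Wellner, 2016; Kim and Samworth, 2016). What is new here is that the unrestricted joint minimization attains them.

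OTHER SELECTION PRINCIPLES. Devroye and Lugosi (1996) and Goldenshluger and Lepski (2011) proved oracle inequalities for smoothing factors without shape constraints. These bound the expected error but do not tell the user its size. The double kernel method (Devroye, 1989) estimates the error by the distance between two estimates, and our echoes owe something to that idea. Theorem 1 gives an observable two-sided bound, uniformly over all unimodal densities.

LIMITATIONS. All results are univariate. Our kernel is not a density, whereas that of Cao and Devroye is. The oracle inequality compares $f_{nH}$ with estimates that use the same kernel, and these are slower than ordinary kernel estimates. We have made no attempt to obtain practical constants.

## 2. The main results.

Let $U$ be the uniform density on $[-1/2,1/2)$. Set $\alpha=3/5$ and, for $k\ge1$,

$$a_k=\frac{3^{-\alpha k}}{1000},\qquad b_k=2\cdot3^k,\qquad x_k=1+2^{2^{k+5}} .$$

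With $\delta_x$ the unit mass at $x$, define

$$\rho=\delta_0+\sum_{k\ge1}a_k\left(\delta_{x_k-b_k}-2\delta_{x_k}+\delta_{x_k+b_k}\right),\qquad K=U*\rho .\tag{1}$$

We call the $k$-th summand the $k$-th echo. The kernel is bounded and has integral one. The measure $\rho-\delta_0$ has total variation below $0.005$, and all its atoms are at odd integers. This kernel is used everywhere except in Theorem 4.

Let $\mathcal U$ and $\mathcal L$ be the classes of all unimodal and all log-concave densities. Capital letters $F,G,F_n$ denote the distribution functions of $f,g,\mu_n$. Put $f_h=U_h*f$ and

$$Q_f(t)=\sup_x\,(F(x+t)-F(x)),\qquad B_f(h)=\sum_{k\ge1}a_kQ_f(b_kh),\qquad V_f(h)=\int\min\Big(f_h,\sqrt{f_h/(nh)}\Big).$$

THEOREM 1. *There are universal constants $c,C>0$ such that for all $f\in\mathcal U$ and all $n$, with probability at least $1-C\exp(-n^{1/4})$, every $h>0$ satisfies*

$$c\,(B_f(h)+V_f(h))\le\inf_{g\in\mathcal U}\|f_{nh}-g\|\le\|f_{nh}-f\|\le C\,(B_f(h)+V_f(h)).$$

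*On the same event, for every class $\mathcal G$ with $f\in\mathcal G\subseteq\mathcal U$,*

$$cJ_n\le\|f_{nH}-f\|\le CJ_n,\qquad\|g_n-f\|\le CJ_n,\qquad J_n\le C\inf_{h>0}\|f_{nh}-f\| .$$

Here $f$ may be unbounded and may have arbitrarily heavy tails.

The Hellinger distance is $\mathfrak h(g,g')=\|\sqrt g-\sqrt{g'}\|_2$. The Hellinger entropy of a class at $u$ is the logarithm of the least number of balls of radius $u$ that cover it.

THEOREM 2.

A. *If $\mathcal G=\mathcal L$, then for a universal constant $C$,*

$$\sup_{f\in\mathcal L}\mathbf E\|g_n-f\|\le Cn^{-2/5}.$$

B. *Let $\mathcal G\subseteq\mathcal U$ consist of densities bounded by $Me^{-|x|/M}$. Assume that its Hellinger entropy is at most $Mu^{-\gamma}$ for all $u>0$, where $3/4<\gamma\le5/3$. Then*

$$\sup_{f\in\mathcal G}\mathbf E\|g_n-f\|\le C(M,\gamma)\,n^{-1/(2+\gamma)}.$$

Part B applies with $\gamma=1$ to the unimodal densities on $[0,1]$ with a fixed bound. Their square roots are differences of uniformly bounded monotone functions, whose $L_2$ entropy is $O(1/u)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

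THEOREM 3. *Let $\mathcal G=\mathcal L$ and let $f$ be any density. If $f\in\mathcal L$, then almost surely $J_n\le n^{-1/4}$ for all large $n$. If $f\notin\mathcal L$, then $\liminf J_n>0$ almost surely.*

THEOREM 4. *Let $K$ be a density with $\int|x|^pK(x)\,dx<\infty$ for some $p>0$, and let $\phi$ be the standard normal density. Then*

$$\inf_{h>0}\ \frac{\inf_{g\in\mathcal L}\|K_h*\phi-g\|}{\|K_h*\phi-\phi\|}=0 .$$

Letting $n\to\infty$ with $h$ fixed shows that for such kernels the distance to the class and the error are not uniformly comparable, even at the normal density.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\nabla_tg=g(\cdot+t)-g$, $g(I)=\int_Ig$ and $u_h=U_h*\mu_n$. The dilation of $\rho$ by $h$ is $\rho_h$, so that $f_{nh}=\rho_h*u_h$. The function $Q_g$ is nondecreasing and subadditive. For unimodal $g$, $\nabla_tg$ changes sign once, and so

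$$\|\nabla_tg\|=2Q_g(t).\tag{2}$$

## 3. A uniform version of condition (i).

LEMMA 1. *Let $\mu$ be any probability measure, with distribution function $F_\mu$. Let $g\in\mathcal U$, $h>0$ and $\delta=\|K_h*\mu-g\|$. Then, for a universal $C$,*

$$B_g(h)+\|U_h*\mu-g\|+\sup_x|F_\mu(x)-G(x)|\le C\delta .$$

PROOF. Write $B=B_g(h)$, $Q=Q_g$, $u=U_h*\mu$ and $e=\rho_h-\delta_0$. By (2), $\|e*g\|\le4B$. Also,

$$u-g=-e*g-e*(u-g)+(K_h*\mu-g).$$

Hence

$$\|u-g\|\le5B+2\delta,\qquad\|u-(g-e*g)\|\le0.025B+2\delta .\tag{3}$$

We will find a set on which $g-e*g$ has integral at most $-0.125B$. Since $u\ge0$, (3) then gives $B\le20\delta$.

Let $t_k=b_kh$, so that $t_{k+1}=3t_k$. Choose an interval $I_k$ of length $t_k$ that contains a mode of $g$ and has mass $Q(t_k)$. The sets

$$A_k=\big((I_k-t_k)\cup(I_k+t_k)\big)+hx_k$$

are disjoint. The $k$-th echo contributes to $\int_{A_k}e*g$ at least

$$2a_k\big(g(I_k)-g(I_k-t_k)-g(I_k+t_k)\big)\ge2a_k\big(2Q(t_k)-Q(t_{k+1})\big).$$

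Since $a_k=3^\alpha a_{k+1}$, the sum over $k$ is at least $2(2-3^\alpha)B\ge0.13B$.

Every other atom of $\delta_0-e$ is at least $hx_k/2$ away from $hx_k$. Its contribution over $A_k$ involves two intervals of length $t_k$, each at least $hx_k/3$ away from the mode. On them, $g\le3Q(hx_k)/(hx_k)$ by unimodality.

For $x\ge6$, the least $j$ with $b_j\ge x$ gives $Q(hx)\le B/a_j\le1500x^\alpha B$. The total variation of $\delta_0-e$ is below $2$. So these contributions add up, in absolute value, to at most

$$18000\,B\sum_kb_kx_k^{-2/5}<0.005B .$$

Thus $\bigcup A_k$ is the required set.

The bound on $\|u-g\|$ now follows from (3). The distribution function of $u$ lies between $F_\mu(\cdot-h)$ and $F_\mu(\cdot+h)$. Therefore $|F_\mu-G|\le\|u-g\|+Q(h)$, and $Q(h)\le B/a_1$. □

## 4. Proof of Theorem 1.

We drop the subscript $f$. Put $p=hf_h$, so that $p\le Q(h)$. If $Y$ has density $U$ and is independent of $X_1$, then

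$$V(h)=\mathbf E\min\big(1,(np(X_1+hY))^{-1/2}\big).$$

Here $p(X_1+hY)$ is the probability of an interval around $X_1$ that grows with $h$. So $V$ is continuous and nonincreasing, $V(0+)=1$, and

$$V(h)\ge\min\big(1,(nQ(h))^{-1/2}\big),\qquad B(h)+V(h)\ge cn^{-1/3}.\tag{4}$$

LEMMA 2. *Let $\eta=n^{-0.35}$. With probability at least $1-C\exp(-n^{1/4})$, we have $\sup|F_n-F|\le\eta$, and for every $h>0$:*

(a) $\|u_h-f_h\|\le2V(h)+C\eta$;

(b) *there is a $t>0$ with $Q(t)\le2Q(h)+\eta$ and $V(h)\le C(\|\nabla_tu_h\|+Q(h)+\eta)$.*

PROOF. The first claim is the Dvoretzky–Kiefer–Wolfowitz inequality.

Fix $h$. Binomial moment bounds give $\mathbf E\|u_h-f_h\|\le2V(h)$. The variable $S=nh\,\nabla_h(u_h-f_h)(x)$ is a sum of $n$ centered i.i.d. terms, bounded by $2$, with variance $v\ge p(x)(1-p(x))$. Thus

$$\mathbf E|S|\ge\frac{(\mathbf ES^2)^{3/2}}{(\mathbf ES^4)^{1/2}}\ge c\min(nv,\sqrt{nv}).$$

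If $Q(h)\le1/2$, integration and (2) yield $V(h)\le C(\mathbf E\|\nabla_hu_h\|+Q(h))$. If $Q(h)>1/2$, this holds because $V\le1$.

Changing one observation alters either norm by at most $4/n$. By McDiarmid's (1989) inequality, (a) and (b) hold at this $h$, with $t=h$, except with probability $C\exp(-cn^{0.3})$.

To cover all $h$, choose at most $2n+1$ points, called anchors, that cut $(0,\infty)$ into intervals on which $Q$ and $V$ each vary by at most $1/n$. Form a grid by multiplying the anchors by $(1+1/n)^j$, $|j|\le n^2$. With the required probability, (a) and (b) hold on the grid, with $t=h$.

If $h$ is within a factor $n$ of an anchor, take a grid point $t\in[h,h(1+1/n)]$. Then $\|U_t-U_h\|\le2/n$, $Q(t)\le2Q(h)$ and $V(t)\le V(h)\le2V(t)$. Both claims transfer from $t$ to $h$.

Otherwise, let $s<h/n$ and $t>nh$ be the neighboring anchors. Since $\|U_h*U_s-U_h\|\le1/n$ and $\|U_t*U_h-U_t\|\le1/n$,

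$$\|u_h-f_h\|\le\|u_s-f_s\|+\frac2n,\qquad\|\nabla_tu_t\|\le\|\nabla_tu_h\|+\frac2n .$$

These give (a) and (b). If there is no such $s$, then $V(h)\ge1-1/n$ and (a) is trivial. If there is no such $t$, then $Q(h)\ge1-1/n$ and (b) is trivial. □

We work on the event of Lemma 2. By (2), $\|K_h*f-f\|\le CB(h)$. Together with (a) and (4), this proves the upper bound.

For the lower bound, take $g\in\mathcal U$ and put $\delta=\|f_{nh}-g\|$. Lemma 1 with $\mu=\mu_n$ gives $\sup|F-G|\le C\delta+\eta$. Hence $|Q-Q_g|\le C(\delta+\eta)$, and

$$B(h)\le B_g(h)+C(\delta+\eta)\le C(\delta+\eta).$$

With $t$ as in (b), Lemma 1 and (2) give

$$\|\nabla_tu_h\|\le2\|u_h-g\|+2Q_g(t)\le C(\delta+\eta).$$

So $B(h)+V(h)\le C(\delta+\eta)$. By (4), the term $\eta$ can be absorbed when $n$ exceeds a universal constant. Smaller $n$ are covered by the constant in the probability bound. The remaining assertions follow from the definition of $J_n$, from (4) and from the triangle inequality. □

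## 5. The projection step.

In this section and the next, $n$ is large. All bounds are uniform in $f\in\mathcal G$, and constants may depend on $M$ and $\gamma$ in case B. Put

$$\tau=n^{-3/11},\qquad\epsilon=n^{-1/(2+\gamma)},\qquad R=\epsilon^2/\tau,$$

with $\gamma=1/2$ in case A. In both cases, $\tau^{22/15}\le\epsilon\le\tau$.

In case A, the problem is equivariant under translation and scaling, so we take $f$ with mean $0$ and variance $1$. We use two known facts.

- For some universal $\eta_0>0$, the log-concave densities with mean in $[-1,1]$ and variance within $\eta_0$ of $1$ have an envelope $Ce^{-c|x|}$ and Hellinger entropy at most $Cu^{-1/2}$ (Kim and Samworth, 2016).
- Weak convergence of log-concave densities to a density implies convergence of all moments (Cule and Samworth, 2010).

By the second fact and compactness, every log-concave density within a small universal $L_1$ distance of $f$ belongs to the class in the first fact.

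In both cases, $Q_f(t)\asymp\min(t,1)$. So $B_f(h)\asymp\min(h,1)^{3/5}$, and $V_f(h)\le C(nh)^{-1/2}$ for $h\le1$. On the event of Theorem 1, (4) now gives

$$J_n\le C\tau,\qquad H\in\mathcal H\stackrel{\rm def}{=}[c\tau^{5/3},C\tau^{5/3}],\qquad g_n\in\mathcal G_0\stackrel{\rm def}{=}\{g\in\mathcal G:\|g-f\|\le C\tau\}.\tag{5}$$

The class $\mathcal G_0$ has an exponential envelope and Hellinger entropy at most $Cu^{-\gamma}$. For $h\in\mathcal H$, we have $nh\asymp\tau^{-2}$.

Let $L=\log^2n$ and $W=[-L,L]$. Let $\rho^\circ$, $K^\circ$ and $f^\circ_{nh}$ be obtained by keeping only the echoes with $x_k\le n$. Their number is $k_n\le\log_2\log_2n$, and for them $b_k$ and $1/a_k$ are at most powers of $\log n$. With probability $1-O(1/n)$, all observations lie in $W$. Then $f_{nh}=f^\circ_{nh}$ on $W$ for all $h\in\mathcal H$.

Fix $h\in\mathcal H$. For the following definitions, replace the sample by a Poisson process of intensity $nf$. Then

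$$f^\circ_{nh}(x)=\frac1{nh}\sum_s\rho^\circ\{s\}\,N(x-sh),$$

where $N(x)=nh\,u_h(x)$ is Poisson with mean $\lambda(x)=nhf_h(x)$. The counts $N(x+ih)$, $i\in\mathbb Z$, are independent. Define

$$m_x(y)=\mathbf E|f^\circ_{nh}(x)-y|,\qquad v(x)=\sum_s\rho^\circ\{s\}^2\lambda(x-sh),$$

$$\sigma=\frac{1+\sqrt v}{nh},\qquad\beta=|K_h^\circ*f-f|+\frac{C_1}{nh},\qquad\psi_a(t)=\min(t^2/a,|t|),$$

where $C_1$ is a large absolute constant. The envelope and (2) give

$$c\tau\sqrt{f_h}\le\sigma\le C\tau,\qquad\int_W\sigma\le C\tau,\qquad\int_W\beta\le\tau^{5/3-o(1)}.\tag{6}$$

In particular, $\psi_\tau\le C\psi_\sigma$. For any function $D$ and set $I$, the Cauchy–Schwarz inequality gives

$$\int_I|D|\le\int_I\psi_\sigma(D)+\Big(\int_I\psi_\sigma(D)\int_I\sigma\Big)^{1/2}.\tag{7}$$

LEMMA 3. *At every $x$, with $f,\sigma,\beta$ evaluated at $x$:*

(a) *if $y'$ lies between $f$ and $y$, then $m_x(y)-m_x(y')\ge c\,\psi_\sigma(y-y')-C\beta$;*

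(b) $|m_x'(y)|\le C\min(1,(|y-f|+\beta)/\sigma)$ *for almost all $y$.*

PROOF. We have $m_x'(y)=2\mathbf P\{f^\circ_{nh}(x)<y\}-1$ almost everywhere. The compound Poisson variable $nhf^\circ_{nh}(x)$ has variance $v$ and jumps of size at most one. By the Berry–Esseen theorem, its standardized distribution function is within $C/\sqrt v$ of the normal one. This proves (b) when $v\ge1$. When $v<1$, we have $\sigma\le\beta$ and (b) is trivial.

Assume that $|y-f|\ge2\beta$. Let $z$ be the distance from $y$ to the mean of $f^\circ_{nh}(x)$, in standard deviations. Then $z\ge C_1/\sqrt v$ and $z\ge|y-f|/(2\sigma)$.

If $z\ge2$, Chebyshev's inequality gives $\operatorname{sign}(y-f)\,m_x'(y)\ge1/2$. If $z<2$, the same quantity is at least $0.4z-C/\sqrt v\ge0.2z$, by the choice of $C_1$. In both cases it is at least $c\min(1,|y-f|/\sigma)$. Integrate this bound, and use $|m_x'|\le1$ within $2\beta$ of $f$, to obtain (a). □

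LEMMA 4. *Fix $h\in\mathcal H$, a Borel set $S\subseteq W$ and $\kappa>0$. Put*

$$Z(g)=\int_S\big(|f^\circ_{nh}(x)-g(x)|-m_x(g(x))\big)\,dx .$$

*For the original sample, with probability at least $1-n^{-10}$, all $g,g'\in\mathcal G_0$ satisfy*

$$|Z(g)-Z(g')|\le\kappa\int_S\psi_\tau(g-g')+C_\kappa R .$$

PROOF. Conditioning on a Poisson total of $n$ multiplies probabilities by at most $C\sqrt n$. So we may work in the Poisson model. Let $\|\cdot\|_*$ denote the subgaussian norm.

Write $f^\circ_{nh}=Y+e_1+\cdots+e_{k_n}$, where $e_k$ is the centered contribution of the $k$-th echo. Then $Y(x)$ is $N(x)/(nh)$ plus a constant. Put $E_k=e_1+\cdots+e_k$, $E_0=0$, and $\varphi_g(x,e)=\mathbf E|Y(x)+e-g(x)|$. We have $Z=\sum_{k=0}^{k_n}Z_k$, where

$$Z_0(g)=\int_S\big(|f^\circ_{nh}-g|-\varphi_g(x,E_{k_n}(x))\big)\,dx$$

and, for $k\ge1$, $Z_k(g)$ is the centered version of

$$\int_S\big(\varphi_g(x,E_k(x))-\varphi_g(x,E_{k-1}(x))\big)\,dx .$$

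*The integrands.* Fix $g,g'$, and put $D=|g-g'|$. Let $\xi_k(x)$ be the centered integrand of $Z_k(g)-Z_k(g')$. The map $y\mapsto|y-g(x)|-|y-g'(x)|$ is $2$-Lipschitz and bounded by $D(x)\le C$. For $0<t\le C$, the variables $Y-\mathbf EY$ and $e_k/a_k$ exceed $t$ in absolute value with probability at most $C\exp(-ct^2/\tau^2)$. Therefore

$$\|\xi_k(x)\|_*\le C\min(D(x),\tau).$$

For $k=0$, this also holds conditionally on the counts that enter $E_{k_n}(x)$, and $\xi_0(x)$ is conditionally centered.

For $k\ge1$ we need a second bound. Note that

$$\varphi_g(x,e)-\varphi_{g'}(x,e)=\int_{g'(x)}^{g(x)}\big(2\mathbf P\{Y(x)+e<y\}-1\big)\,dy .$$

A Poisson variable with mean $\lambda$ has no atom larger than $1/\sqrt\lambda$. So before centering, $|\xi_k|$ is at most $CD\min(1,(1+nh|e_k|)/\sqrt\lambda)$. There are three regions.

- Where $f_h\ge a_k$, this gives $\|\xi_k\|_*\le C\sqrt{a_k}\,D\le C\sqrt{a_k}\,|\sqrt g-\sqrt{g'}|$.
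- Where $g,g'\le2a_k$, we have $\|\xi_k\|_*\le CD\le C\sqrt{a_k}\,|\sqrt g-\sqrt{g'}|$.
- The remaining set has measure at most $C\tau/a_k$, because $g$ and $g'$ are within $C\tau$ of $f_h$. There, $\|\xi_k\|_*\le C\tau$.

*The integrals.* Write an integral over $S$ as an integral over $u\in[0,h)$ of a sum over the sites $u+ih\in S$.

For $k=0$, take the sites with $i$ of one parity and condition on the counts of the other parity. The echoes sit at odd integers, so the terms become independent and centered.

For $k\ge1$, each term depends on $3k$ counts and each count enters at most $3k$ terms. The sites therefore split into at most $9k^2$ families of independent terms (compare Janson, 2004).

With $a_0=1$, the triangle and Cauchy–Schwarz inequalities give

$$\frac{\|Z_k(g)-Z_k(g')\|_*}{(k+1)\sqrt h}\le C\min\Big\{\|\min(D,\tau)\|_{L_2(S)},\ \ \mathfrak h(g,g'),\ \ \sqrt{a_k}\,\mathfrak h(g,g')+\tau^{1.49}\Big\}.$$

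*Chaining.* For $\epsilon\le\delta\le C\tau$, consider the pairs $(g,g')$ with $\tau\int_S\psi_\tau(g-g')\le\delta^2$. On this index set, the process $(Z_k(g)-Z_k(g'))/((k+1)\sqrt h)$ has radius at most $C\delta$ in the norm $\|\cdot\|_*$. Its entropy in that norm is at most $Cu^{-\gamma}$ for all $u$, and at most $Ca_k^{\gamma/2}u^{-\gamma}$ for $u\ge C\tau^{1.49}$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the supremum by a constant times the sum of the entropy integral and $t$ times the radius, except with probability $Ce^{-t^2}$. With $t=\log n$, the bound is

$$C\big(a_k^{\gamma/4}\delta^{1-\gamma/2}+\tau^{1.49(1-\gamma/2)}+\delta\log n\big).$$

Multiply by $(k+1)\sqrt h$ and sum over $k\le k_n$. Since $\delta\ge\tau^{22/15}$ and $\sqrt h\asymp\epsilon^{1+\gamma/2}/\tau$, we get

$$|Z(g)-Z(g')|\le C\,\frac{\delta^2}{\tau}\Big(\frac\epsilon\delta\Big)^{1+\gamma/2}.$$

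Use this for the $O(\log n)$ values $\delta=2^j\epsilon\le C\tau$, which cover all pairs. □

Take a net of mesh $n^{-4}$ in $\mathcal H$. From now on, $h$ is the net point nearest to $H$, so that $\|K_h^\circ-K_H^\circ\|\le n^{-2}$. At each net point, apply Lemma 4 to $S=W$ and, in case A, to one further deterministic set defined in section 6.

Members of $\mathcal G_0$ have mass below $n^{-2}$ outside $W$. The near-minimality of $(g_n,H)$ therefore gives the following. With probability $1-O(1/n)$, for these sets $S$ and all $g'\in\mathcal G_0$,

$$\int_S\big(m_x(g_n(x))-m_x(g'(x))\big)\,dx\le\kappa\int_S\psi_\tau(g_n-g')+\int_{W\setminus S}|g_n-g'|+C_\kappa R .\tag{8}$$

Take $S=W$, $g'=f$ and $\kappa$ small. Lemma 3(a) and (6) yield

$$\int_W\psi_\sigma(g_n-f)\le CR+\tau^{5/3-o(1)}.\tag{9}$$

PROOF OF THEOREM 2B. For $\gamma>3/4$, the term $R$ dominates in (9). By (6) and (7), $\|g_n-f\|\le C(R+\sqrt{R\tau})\le C\epsilon$. The exceptional event adds $O(1/n)$ to the expected error. □

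## 6. $\mathcal G$ is the class of log-concave densities.

We now prove Theorem 2A. Here $\epsilon=\tau^{22/15}$ and $R=\tau^{29/15}$, so

$$\tau^{1.48}\le\epsilon,\qquad\tau^{1.94}\le R .$$

Inequality (9) is too weak. A density can lower the criterion by fitting the blurred edges of $f$, and comparison with $f$ charges this gain to the whole line. We construct a competitor that keeps the fit of $g_n$ at the edges and agrees with $f$ in the middle.

Write $g=g_n$, and work on the event in (8). Set

$$d=\tau^{0.3},\qquad w=\tau^{0.8},\qquad\ell=\tau^{1.37},\qquad w_1=\tau^{1.38}.$$

The right side of (9) is at most $\tau^{1.66}$. By (6), (7) and the envelope,

$$\int_I|g-f|\le C\tau^{1.48}\quad\text{for every interval } I\text{ of length at most }2d.\tag{10}$$

THE EDGES OF $f$. The hazard rate $f/(1-F)$ is nondecreasing, and $f/F$ is nonincreasing. For small $t$, let $(l_t,r_t)$ be the interval inside the support on which both are below $1/t$. It contains the median. Comparison with tangent exponentials shows that $|(\log f)'|\le1/t$ on it.

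We describe the right side, the left side being symmetric. Since $f/F$ is nonincreasing,

$$f(x')\le2f(x)\quad\text{when median}\le x\le x'.\tag{11}$$

If $r_t<\infty$, then $r_t$ is interior to the support and $1-F(r_t)=tf(r_t)$. So $r_t$ is at a distance at least $c$ from the median. Beyond $r_t$, the hazard rate is at least $1/t$. With (11), this gives

$$f(x)\le Cf(r_t)e^{-(x-r_t)/t},\qquad x\ge r_t.\tag{12}$$

THE SET WHERE THE BIAS IS LARGE. Let $T_0$ consist of the points within $w_1L$ of a finite endpoint of $(l_{w_1},r_{w_1})$. Put

$$T=T_0\cup\bigcup_{k\le k_n}(T_0+hx_k),\qquad S=W\setminus T .$$

This is the second set used in (8). We claim that

$$|T|\le\tau^{1.38-o(1)},\qquad\int_S\beta\le\tau^{1.95}.\tag{13}$$

The first bound is clear. On $(l_{w_1},r_{w_1})$, we have $|f'|\le C/w_1$ and, as measures, $f''\le(f')^2/f\le|f'|/w_1$. So $f'$ has total variation at most $C/w_1$ there. Second differences of step $t$ taken inside this interval thus have $L_1$ norm at most $Ct^2/w_1$.

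The bias $K_h^\circ*f-f$ is a superposition of second differences of $f$, with bounded total weight and steps at most $b_{k_n}h=o(w_1)$. At a point outside $T$, each of them lies either inside $(l_{w_1},r_{w_1})$ or at least $w_1L/2$ outside it. By (12),

$$\int_S\beta\le C\Big(\frac{b_{k_n}^2h^2}{w_1}+e^{-L/2}+L\tau^2\Big).$$

This proves (13), because $10/3-1.38>1.95$.

THE COMPETITOR. Put $r=r_w$ and, if $r<\infty$, $y=f(r)$. Call the right side *steep* if $r<\infty$ and $y>\tau^{0.6}$. Suppose that it is steep.

By (10) and (11), there is a point $x_+\in[r-d,r-d/2]$, interior to the support of $g$, with

$$|g(x_+)-f(x_+)|\le C\tau^{1.18},\qquad g(x_+)\ge y/4 .$$

Choose $s_+=C\tau^{1.18}/y\le C\tau^{0.58}$, with the constant so large that $(1+s_+)g(x_+)>f(x_+)$.

By (10) and (12), $g\le C\tau^{1.18}$ at some point of $[r+d/2,r+d]$. This value is far below $g(x_+)$. By log-concavity, $g$ decays exponentially from that point on, at rate at least $1/(2d)$. Hence

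$$\int_{x_+}^\infty|g-f|\le C\tau^{1.48},\qquad s_+\int_r^\infty g\le s_+\,(wy+C\tau^{1.48})\le C\tau^{1.98}.\tag{14}$$

If the right side is not steep, put $x_+=\infty$. Define $x_-$ and $s_-$ in the same way on the left, using $l=l_w$.

Let $f^+$ equal $f$, except beyond $r$ or $l$ on a steep side. There, continue $f$ by its tangent exponential, using the one-sided derivative from within $(l,r)$, and cap the result at $\sup f$. Then $f^+$ is log-concave and $f^+\ge f$. Moreover,

$$|f^+(x)-f^+(x')|\le C\tau^{0.57}\quad\text{whenever }|x-x'|\le\ell .\tag{15}$$

Indeed, $f^+$ is $(C/w)$-Lipschitz on $(l,r)$ and on the continuations. Beyond a finite endpoint that is not steep, $f^+\le2\tau^{0.6}$ by (11).

Define

$$g^*=\begin{cases}\min(f^+,(1+s_-)g)&\text{on }(-\infty,x_-),\\ f&\text{on }[x_-,x_+],\\ \min(f^+,(1+s_+)g)&\text{on }(x_+,\infty).\end{cases}$$

Near a finite $x_\pm$, the minimum equals $f$. So $g^*$ is log-concave. At every point, one of two alternatives holds:

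1. $g^*$ lies between $f$ and $g$;
2. the point lies beyond $r$ or $l$ on a steep side, and $g\le g^*\le(1+s_\pm)g$.

By (14),

$$\|g^*-f\|\le C\tau^{1.48}.\tag{16}$$

Thus $z=\int g^*$ satisfies $|z-1|\le C\tau^{1.48}$, and $g'=g^*/z$ belongs to $\mathcal G_0$. Put

$$D=|g-g^*|,\qquad\Psi=\int_S\psi_\sigma(D).$$

We now estimate the terms of (8).

THE EXPECTED LOSS. Under the first alternative, use Lemma 3(a) and (13). Under the second, use $|m_x'|\le1$ and (14). This gives

$$\int_S\big(m_x(g)-m_x(g^*)\big)\ge c\Psi-CR .$$

For the normalization, note that $g^*\le f_h+|g^*-f_h|$ and that $f_h/\sigma\le C/\tau$. Lemma 3(b), (6) and (16) give

$$\int_S|m_x(g^*)-m_x(g')|\le C|z-1|\left(\frac1\tau\int_W\big(|g^*-f|+|z-1|g^*+\beta\big)+\|g^*-f_h\|\right)\le C\tau^{1.96}.$$

So the left side of (8) is at least $c\Psi-CR$.

THE FLUCTUATION. Since $\psi_\tau(a+b)\le4\psi_\tau(a)+4\psi_\tau(b)$,

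$$\int_S\psi_\tau(g-g')\le C\Psi+C(z-1)^2/\tau\le C\Psi+CR .$$

THE SET $T$. We claim that every $x$ is an endpoint of an interval $I$ of length $\ell$ on which

$$D\ge D(x)-C\tau^{0.57}.\tag{17}$$

This is trivial if $D(x)\le C\tau^{0.57}$. There are three cases.

- *$g(x)>g^*(x)$.* Then $g^*(x)=f^+(x)$. By the envelope, there is a point at a distance at least $c$ from $x$ at which $g\ge c$. Take $I$ in its direction. Log-concavity and $g\le C$ give $g\ge g(x)-C\ell$ on $I$. Since $D\ge g-f^+$ everywhere, (17) follows from (15).

- *$g(x)<g^*(x)$ and $x\notin[x_-,x_+]$.* Then $D(x)\le s_\pm g(x)\le C\tau^{0.58}$.

- *$g(x)<g^*(x)$ and $x\in[x_-,x_+]$.* By unimodality, we can take $I$ on a side where $g\le g(x)$. By (15), $f-g\ge D(x)-C\tau^{0.57}$ on $I\cap[x_-,x_+]$. If $I\subseteq[x_-,x_+]$, this is (17). Otherwise, evaluating at $x_+$ or $x_-$ shows that $D(x)\le C\tau^{0.57}$.

By (13), $|I\setminus T|\ge\ell/2$. Also, $D\le\psi_\sigma(D)+C\tau$ on $W$, and $D\le C\tau$ outside $W$. Averaging (17) over $I\setminus T$ gives $D(x)\le C\tau^{0.57}+2\Psi/\ell$. Therefore

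$$\int_{W\cap T}|g-g'|\le|T|\big(C\tau^{0.57}+2\Psi/\ell\big)\le R+o(1)\Psi .$$

CONCLUSION. Inequality (8) now reads $c\Psi\le(C\kappa+o(1))\Psi+C_\kappa R$. With $\kappa$ small, $\Psi\le CR$. By (6), (7) and the bound on $T$, we have $\|D\|\le C\epsilon$. With (16), this gives $\|g_n-f\|\le C\epsilon$. The exceptional event has probability $O(1/n)$, and Theorem 2A follows. □

## 7. When $f$ is not in $\mathcal G$.

PROOF OF THEOREM 3. For $f\in\mathcal L$, the bound $J_n\le Cn^{-3/11}$ in (5) fails with probability at most $C\exp(-n^{1/4})$. Since $3/11>1/4$, the Borel–Cantelli lemma gives the first claim.

For any sample, Lemma 1 gives

$$\inf_{g\in\mathcal L}\sup_x|F_n(x)-G(x)|\le CJ_n .$$

Suppose that $\liminf J_n=0$ and $\sup|F_n-F|\to0$. Then $f$ is a weak limit of log-concave densities, and so it is log-concave (Cule and Samworth, 2010). The Glivenko–Cantelli theorem gives the second claim. □

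Devroye and Lugosi (2002) showed that log-concavity can be decided consistently. Theorem 3 shows that the minimum distance itself suffices.

Given any estimate $f_n'$, use $g_n$ when $J_n\le n^{-1/4}$ and $f_n'$ otherwise. If $\|f_n'\|$ is bounded by a constant, the combined estimate has expected error $O(n^{-2/5})$ uniformly over $\mathcal L$. For every density outside $\mathcal L$, it almost surely equals $f_n'$ for all large $n$.

## 8. Nonnegative kernels.

PROOF OF THEOREM 4. Let $Y$ have density $K$, and put $q_h=\mathbf P\{h|Y|>1/2\}$. For a finite positive measure $\nu$, the function $1+(\log(\nu*\phi))''$ at $x$ is the variance of the probability measure proportional to $e^{xy-y^2/2}\nu(dy)$. This identity is classical; Polyanskiy and Wu (2020) use it in the same way.

If $q_h=0$ for some $h$, then $K_h*\phi$ is log-concave and differs from $\phi$, and we are done. So assume that $q_h>0$ for all $h$. We have

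$$\|K_h*\phi-\phi\|\ge\int\phi\,(\phi-K_h*\phi)=c\,\mathbf E\big(1-e^{-h^2Y^2/4}\big)\ge cq_h .$$

Fix $A>1$ and let $h\to0$. Let $\nu$ be the restriction of the law of $hY$ to $[-A,A]$, and put $x_0=\log(1/q_h)/(4A)$. For $|x|\le x_0$, the probability measure above gives mass $O(q_he^{2Ax_0})=O(\sqrt{q_h})$ to $\{|y|>1/2\}$. Its variance is therefore at most $1/4+o(1)$, and $\nu*\phi$ is log-concave on $[-x_0,x_0]$.

The mass of $\nu*\phi$ outside that interval is at most $2\exp(-(x_0-A)^2/2)=o(q_h)$. Restricting and normalizing, we get

$$\inf_{g\in\mathcal L}\|K_h*\phi-g\|\le2\,\mathbf P\{h|Y|>A\}+o(q_h).$$

Suppose that the infimum in the theorem is positive. Then there is a $c'>0$, not depending on $A$, such that

$$\mathbf P\{|Y|>2At\}\ge c'\,\mathbf P\{|Y|>t\}$$

for all large $t$. Choose $A$ with $c'(2A)^p>1$ and iterate. Then $t^p\,\mathbf P\{|Y|>t\}$ is unbounded, which contradicts the moment assumption. □
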